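# Homophily and transitivity when agents look ahead

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed effects methods for separating a taste for transitivity from unobserved homophily assume myopic agents. We remove this assumption. When agents look ahead, every link decision involves a continuation value that depends on the whole network and on the fixed effects of all pairs. We show that the structural parameters can still be learned from a few waves of one network, without solving the model or knowing the discount factor. In dense networks with moderate interactions, a ratio of two triangle counts estimates the taste for transitivity at the optimal rate $N^{3/2}$. It is asymptotically normal, with a closed-form standard error. Four waves suffice when links are formed efficiently. Six suffice in a dynamic game among self-interested pairs, if the researcher knows which pairs decide last. In sparse spatial networks formed efficiently, four waves give consistent estimates for interactions of any strength and any initial network.

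*JEL Codes:* C31, C33, C35, C73

*Keywords:* Network Formation, Dynamic Games, Forward-Looking Agents, Homophily, Transitivity, Fixed Effects

---

Suppose that agents $i$ and $j$ have a common friend $k$ and subsequently form a link. They may enjoy a relationship more when it is embedded in a triangle, which is a taste for *transitivity*. The three agents may instead resemble one another in ways the researcher cannot see, which is *homophily*. Graham (2016) and Dano, Graham and Sbai Sassi (2026, henceforth DGS) separate these explanations in a short panel, allowing an unrestricted fixed effect for every pair.

Their agents are myopic, which excludes a third explanation. Links persist, so forming one is an investment. The return to $i$ and $j$ depends on the links they expect to have with $k$, and on how other pairs will respond. DGS leave the treatment of forward-looking agents as an open problem.

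Foresight adds a continuation value to each link decision. Like a fixed effect, this term is unobserved. Unlike a fixed effect, it changes over time, and it moves with the number of common friends. It also depends on distant parts of the network, so holding a dyad's neighborhood fixed, as DGS do, need not hold it fixed. Computing it would require solving a dynamic program on $2^{\binom N2}$ states, with $\binom N2$ unknown parameters that a short panel cannot reveal.

Our main result, Theorem 2, avoids this computation. Consider the dyads that have the same status in periods 0 and 3. Let the matrix $\boldsymbol\sigma$ record $+1$ if such a dyad gains its link between periods 1 and 2, and $-1$ if it loses it, with zeros elsewhere. Define
$$
\hat\beta=\frac83\,\frac{\operatorname{tr}(\boldsymbol\sigma^3)}{\operatorname{tr}(|\boldsymbol\sigma|^3)},
$$
where the absolute value is taken entry by entry. In a dense, efficiently formed network, $\hat\beta$ is an asymptotically normal and rate-optimal estimate of the taste for transitivity, whatever the discount factor. A six-wave version has the same properties in Markov perfect equilibria of a game in which each pair cares only about its own members. Theorem 1 gives a separate result for sparse networks, which needs neither weak interactions nor a steady state.

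The closest antecedent for forward-looking behavior is Aguirregabiria, Gu and Luo (2021). They show that, in single-agent logit models, continuation values cancel when histories visiting the same states are compared. For a network, this means reordering the entire graph, so one network supplies one comparison. Aguirregabiria, Gu and Mira (working paper) study fixed effects in two-player games, including games with sequential moves, using many independent markets. The identification results for dynamic networks in Dano (2023), Dano, Honoré and Weidner (2025) and Gao and Niu (2026) concern myopic agents. The single-network procedure of Gao and Li (2026) concerns a static game without fixed effects. We know of no earlier consistent estimator that allows foresight and dyad effects in a single network.

We borrow the comparison of reordered histories from Cox (1958) and Chamberlain (1985). Signed triangle counts appear, for a different purpose, in Bubeck et al. (2016). Our control of value functions adapts the weighted norms of high-temperature statistical mechanics (e.g., Israel, 1976).

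Section 1 presents the model. Section 2 treats sparse networks and Section 3 dense ones. Section 4 lists what remains unresolved. The longer proofs are in the appendices.

Agents are denoted by $i,j,k$, dyads by $a,e,f,g$, and triads by $\tau$. We write $\Lambda(z)=e^z/(1+e^z)$ and $\psi(z)=\ln(1+e^z)$. For a binary variable $z$, the operator $\Delta_z$ gives the value of a function at $z=1$ minus its value at $z=0$. All statements are conditional on the fixed effects.

## 1 A forward-looking network formation model

There are $N$ agents, and $\mathbf D_t=(D_{et})$ is their undirected network in period $t$. Let $x$ denote last period's network and $y$ the current one. For $e=ij$, define
$$
r_e(x)=\sum_k x_{ik}x_{jk},\qquad \eta_e(x)=\alpha x_e+\beta r_e(x)+A_e,\qquad u(x,y)=\sum_e y_e\eta_e(x).
$$
Link $e$ yields the surplus $\eta_e(x)-U_{et}$, which its two members share equally. The shocks $U_{et}$ are independent and standard logistic. The $A_e$ are unknown fixed effects, and the target is $\theta=(\alpha,\beta)'$. Agents discount the future by an unknown common factor $\delta\in[0,1)$.

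Because today's links affect other agents' future payoffs, it matters whose interests a decision reflects. We consider two regimes.

**Definition 1.** (Efficient Formation) In each period the pairs decide one at a time, in some fixed order. A pair's shock is revealed at its turn. Each decision maximizes the expected discounted sum of all agents' payoffs.

This is the benchmark in which transfers can also compensate third parties (cf. Bloch and Jackson, 2007).

**Definition 2.** (Pairwise Formation) The dyads are partitioned into a fixed number $L\ge2$ of rounds, which are played in order within each period. Each pair acts as a player. It observes last period's network, the decisions of earlier rounds and its own shock. It maximizes the expected discounted sum of its two members' payoffs. Play follows a stationary Markov perfect equilibrium.

This is a dynamic game with private shocks, as in Aguirregabiria and Mira (2007), with $\binom N2$ players. When $\delta=0$, both regimes reduce to the DGS rule $D_{et}=\mathbf 1(\eta_e(\mathbf D_{t-1})\ge U_{et})$.

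### Likelihood

The efficient regime has the recursive logit form of Rust (1987) and Fosgerau, Frejinger and Karlström (2013).

**Proposition 1.** (Transition Law) *Under efficient formation, for every order of moves,*
$$
P(y\mid x)=\exp\{u(x,y)+\delta V(y)-V(x)\},\qquad V(x)=\ln\sum_y\exp\{u(x,y)+\delta V(y)\}.\tag{1}
$$

*Proof.* Given a choice between $c_0$ and $c_1-U$, the expected maximum is $\ln(e^{c_0}+e^{c_1})$, and the second option is chosen with probability $e^{c_1}/(e^{c_0}+e^{c_1})$. Apply this backward through the moves of one period. The values nest into the stated sum, and the choice probabilities telescope. The Bellman operator is a $\delta$-contraction, so $V$ is unique. ∎

### Why foresight matters

Consider the value of a single further period, $V(x)=\sum_a\psi(\eta_a(x))$. For a triad with sides $e,f,g$,
$$
\Delta_{x_e}\Delta_{x_f}\Delta_{x_g}V=\beta(\rho_e+\rho_f+\rho_g)+O(\beta^2),
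$$
where $\rho_a$ is the effect of $x_a$ on $\Lambda(\eta_a(x))$. When links are persistent, a common friend therefore changes the future value of a link by the same order of magnitude as its current payoff. This remains true however small $\beta$ is.

## 2 Conditional likelihood analysis in sparse networks

This section concerns efficient formation. We allow $A_e=-\infty$ and call the other dyads *feasible*. The initial network is any graph of feasible dyads.

Let $B$ be a group of agents. Let $\partial B$ count the feasible triangles with exactly two members in $B$. Given a sequence $d=(d_0,d_1,d_2,d_3)$, form $d^B$ by exchanging the period 1 and period 2 links of every dyad inside $B$. Define
$$
s_B(d)=\sum_{t=1}^3\sum_{e\subset B}d_{et}\,\big(d_{e,t-1},\ r^B_e(d_{t-1})\big)',\qquad T_B(d)=s_B(d)-s_B(d^B),
$$
where $r^B_e$ counts common friends within $B$.

**Lemma 1.** (Group Swaps) *For every $\theta$, $\delta$ and $\mathbf A$,*
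$$
\left|\ln\frac{\Pr(d\mid d_0)}{\Pr(d^B\mid d_0)}-\theta'T_B(d)\right|\le15|\beta|\,\partial B .
$$

*Proof.* By (1),
$$
\ln\Pr(d\mid d_0)=\sum_{t=1}^3u(d_{t-1},d_t)-(1-\delta)\{V(d_1)+V(d_2)\}+\delta V(d_3)-V(d_0).\tag{2}
$$
Write $u=u_1+u_2+u_3$. Here $u_1$ involves only dyads inside $B$, and $u_2$ involves only the other dyads. The term $u_3$ collects the triangles counted by $\partial B$, so it lies between $0$ and $3\beta\,\partial B$.

The Bellman equation for $u_1+u_2$ has an additive solution $V_1+V_2$. By monotonicity and discounting, $(1-\delta)(V-V_1-V_2)$ also lies between $0$ and $3\beta\,\partial B$.

In (2), the swap leaves the total contributions of $V_1$, $V_2$, $u_2$ and $\mathbf A$ unchanged. The contribution of $u_1$ changes by $\theta'T_B$. Five remainder terms are left, and each changes by at most $3|\beta|\,\partial B$. ∎

The error depends only on the group's boundary, uniformly in $\delta$, while $T_B$ can be as large as the group's volume. Large groups with short boundaries therefore reveal $\theta$.

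**Assumption 1.** (Groups) The researcher specifies disjoint groups $B_1,\dots,B_m$, each with at most $k$ agents and with $\partial B_j\le\partial$. Each agent in a group has at most $\bar d$ feasible partners, and all $A_e\le\bar A$. Each group contains $q\ge1$ disjoint triads whose effects all lie in $[-\bar A,\bar A]$.

For $h\in\mathbb Z^2$, let $n_h$ count the groups with $T_{B_j}=h$. Retain the values $h$ for which $n_h$ and $n_{-h}$ are both at least $m^{3/4}$. Let $\tilde\theta$ minimize
$$
\max_{h\text{ retained}}\big|\theta'h-\ln(n_h/n_{-h})\big|.
$$

**Theorem 1.** (Consistency in Sparse Networks) *Suppose formation is efficient and Assumption 1 holds. There are $c,m_0>0$, depending only on $\theta$, $\bar d$ and $\bar A$, with the following property. If $m\ge m_0$ and $k\le c\ln m$, then for every $\delta$ and every initial network,*
$$
\|\tilde\theta-\theta\|_\infty\le\frac{60|\beta|\,\partial+16m^{-1/12}}{q}
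$$
*with probability at least $1-\exp(-m^{1/4})$.*

The proof is in Appendix B.1.

**Example 1.** (Spatial Network) Agents have known locations in a square of area of order $N$, and links have bounded range. Each unit square holds a bounded number of agents, including a triad with bounded effects. All effects are bounded above, and homophily is otherwise unrestricted. Take the groups to be squares whose side is a small multiple of $\sqrt{\ln N}$. Then $q\asymp\ln N$ and $\partial=O(\sqrt{\ln N})$, so $\tilde\theta-\theta=O_p((\ln N)^{-1/2})$.

This rate is slow, and Theorem 1 is best read as an identification result. It holds even when the network is connected and shocks propagate throughout it.

## 3 Inference on $\alpha$ and $\beta$ in dense networks

Now let all $A_e$ be finite. Define
$$
\sigma_{et}=(D_{e,t+1}-D_{et})\,\mathbf 1(D_{e,t-1}=D_{e,t+2}).
$$
The histories $0010$ and $0100$ contain the same transitions, as do $1011$ and $1101$. Thus $\sigma_{et}$ would have mean zero for an isolated dyad, whatever its fixed effect or discount factor.

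We combine these scores in two ways.

* The **four-wave design** uses every triad $\tau=\{e,f,g\}$. It sets $Z_\tau=\sigma_{e1}\sigma_{f1}\sigma_{g1}$ and $\chi=8/3$.
* The **six-wave design** uses the triads with exactly one *late* side $e$. It sets $Z_\tau=-\sigma_{e3}\sigma_{f1}\sigma_{g1}$ and $\chi=8$. Under pairwise formation, the late dyads are those of the last round. Under efficient formation, the researcher may designate any fixed set of dyads as late.

The estimators are
$$
\hat\beta=\frac{\chi}{M}\sum_\tau Z_\tau,\qquad M=\sum_\tau|Z_\tau|,\qquad \hat\alpha=\ln\frac{n_{0011}}{n_{0101}}.
$$
The last two counts refer to dyad histories over periods 0 to 3. In the six-wave design they use late dyads only.

Fix constants $\bar\alpha$, $\bar A$ and $c_0>0$. The positive constants $b_0$ and $C_0$ below depend only on $\bar\alpha$ and $L$.

**Assumption 2.** (Moderate Interactions) $|\alpha|\le\bar\alpha$ and $N|\beta|\le b_0$.

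**Assumption 3.** (Variation) At least $c_0N^3$ of the triads used have all three effects in $[-\bar A,\bar A]$.

**Assumption 4.** (Age) Either $\mathbf D_0$ is drawn from the steady state, or the process began, from an arbitrary network, at least $C_0\ln N$ periods earlier.

Dyads in a dense network have order $N$ common friends. So $1/N$ is the scale of $\beta$ at which transitivity has an effect of order one on the log-odds of a link. Assumption 3 is the only restriction on $\mathbf A$. The earlier periods in Assumption 4 need not be observed.

The game of Definition 2 may have many equilibria. We consider *regular* ones, defined in Appendix B.2. Informally, the effect on a pair's decision of a configuration of links shrinks by a factor of order $N$ for each outside agent it involves.

**Proposition 2.** (Existence) *Under Assumption 2, pairwise formation has a regular equilibrium for every $\mathbf A$ and every $\delta\in[0,1)$.*

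**Theorem 2.** (Asymptotic Normality) *Consider any sequence of models satisfying Assumptions 2 to 4, where $\theta$, $\delta$ and $\mathbf A$ may vary with $N$. Suppose that either*

*(i) formation is efficient, and either design is used; or*

*(ii) formation is pairwise, any regular equilibrium is played, and the six-wave design is used.*

*Then $M$ is of order $N^3$ with probability tending to one, $\hat\alpha-\alpha=O_p(1/N)$, and*
$$
\frac{\sqrt M}{\chi}\,(\hat\beta-\beta)\ \overset{D}{\to}\ \mathcal N(0,1).
$$

The proof is in Appendix B.3. The interval $\hat\beta\pm1.96\,\chi/\sqrt M$ has asymptotic coverage of 95 percent. It requires no bias correction and no tuning parameter.

Three features of the model produce this result.

1. Changes elsewhere in the network tilt each score away from zero. Multiplying three scores makes the resulting bias negligible.
2. Under efficient formation, the continuation value of a triangle enters (2) in the same way in periods 1 and 2, so it cancels on average. The transitivity payoff connects a two-star today to its missing edge tomorrow. It has a direction in time and does not cancel.
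3. Under pairwise formation, a late pair already sees whether its former common friend is still a common friend. Last period's two-star then tells it almost nothing more about the future, but still enters its current payoff.

Case (i) is unchanged if total surplus also includes unknown triad effects $\sum_\tau\Gamma_\tau y_ey_fy_g$ with $N|\Gamma_\tau|\le b_0$. These obey the same norm bound as the transitivity term, and they cancel exactly in Step 3 of the proof. Homophily among triples is thus allowed as well.

Allowing for foresight costs nothing in the rate of convergence.

**Proposition 3.** (Optimal Rate) *No estimator based on a fixed number of waves has error $o_p(N^{-3/2})$ for $\beta$ along all the sequences in Theorem 2. This holds even if $\alpha$ and $\delta$ are known to be zero.*

The proof is in Appendix B.4.

## 4 Conclusion

Myopia is not needed to separate transitivity from homophily in a single network. In dense networks, standard inference is available without computing a value function.

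Several cases remain open. Theorem 2 needs a small constant $b_0$, which we have not tried to optimize, and it does not cover young networks. For the game, we need a regular equilibrium and a known last round, so fully simultaneous play is not covered. For sparse networks, we need efficient formation and a known geography, and we do not know the best rate. We have not studied intermediate densities, finite-sample performance, or estimation of $\delta$.

## References

Aguirregabiria, V., J. Gu and Y. Luo (2021). Sufficient statistics for unobserved heterogeneity in structural dynamic logit models. *Journal of Econometrics* 223.

Aguirregabiria, V., J. Gu and P. Mira. Identification of structural parameters in dynamic discrete choice games with fixed effects unobserved heterogeneity. Working paper.

Aguirregabiria, V. and P. Mira (2007). Sequential estimation of dynamic discrete games. *Econometrica* 75.

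Bloch, F. and M. O. Jackson (2007). The formation of networks with transfers among players. *Journal of Economic Theory* 133.

Bubeck, S., J. Ding, R. Eldan and M. Rácz (2016). Testing for high-dimensional geometry in random graphs. *Random Structures & Algorithms* 49.

Chamberlain, G. (1985). Heterogeneity, omitted variable bias, and duration dependence. In *Longitudinal Analysis of Labor Market Data*. Cambridge University Press.

Cox, D. R. (1958). The regression analysis of binary sequences. *Journal of the Royal Statistical Society B* 20.

Dano, K. (2023). Transition probabilities and moment restrictions in dynamic fixed effects logit models. arXiv:2303.00083.

Dano, K., B. S. Graham and Y. Sbai Sassi (2026). Homophily and transitivity in dynamic network formation. arXiv:2609.14049.

Dano, K., B. E. Honoré and M. Weidner (2025). Binary choice logit models with general fixed effects for panel and network data. arXiv:2508.11556.

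Fosgerau, M., E. Frejinger and A. Karlström (2013). A link based network route choice model with unrestricted choice set. *Transportation Research B* 56.

Gao, W. Y. and M. Li (2026). Single-network finite-sample inference in strategic network formation models. arXiv:2607.27505.

Gao, W. Y. and Y. Niu (2026). Identification in dynamic dyadic network formation models with fixed effects. arXiv:2604.07488.

Graham, B. S. (2016). Homophily and transitivity in dynamic network formation. NBER Working Paper 22186.

Israel, R. B. (1976). High-temperature analyticity in classical lattice systems. *Communications in Mathematical Physics* 50.

Leonov, V. P. and A. N. Shiryaev (1959). On a method of calculation of semi-invariants. *Theory of Probability and Its Applications* 4.

Rust, J. (1987). Optimal replacement of GMC bus engines. *Econometrica* 55.

---

# Appendices

The letter $C$ denotes a constant that does not depend on $N$ or $\delta$. "Small" means below a positive threshold that depends only on $\bar\alpha$ and $L$. Under efficient formation, set $L=2$. We write $b=N|\beta|$.

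## A Preliminary results

### A.1 A norm for functions of networks

Consider binary variables, each attached to a dyad. A dyad may carry several, such as $x_e$ and $y_e$. Every function of them has a unique multilinear expansion $F=\sum_I\hat F(I)\prod_{z\in I}z$. Let $v(I)$ be the set of agents involved in a set $I$ of variables or dyads.

Give each variable a *radius* of at least one, and let $K^I$ be the product of the radii in $I$. Call $w\in[1,\infty)^N$ *admissible* if $\sum_iw_i\le2N$. For a set $R$ of agents, define
$$
\|F\|_R=\sup_{w\text{ admissible}}\ \sum_I|\hat F(I)|\,K^I\prod_{i\in v(I)\setminus R}w_i .
$$
This norm dominates the supremum norm. If all radii equal $K$, then $\|\beta r_e\|_e\le2K^2b$.

**Lemma 2.** (Calculus)

*(i) $\|FG\|_R\le\|F\|_R\|G\|_R$.*

*(ii) If $S$ is a set of $n$ agents outside $R$, then $\sum_{I:\,v(I)\supseteq S}|\hat F(I)|K^I\le(n/N)^n\|F\|_R$.*

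*(iii) In every term of $F$ that contains variables of dyad $a$, replace their product by a function whose norm $\|\cdot\|_a$ is at most the product of their radii. This does not increase $\|F\|_R$.*

*(iv) $\|\sum_jF_j\|_R\le2N\max_j\|F_j\|_{R\cup\{j\}}$, where $j$ ranges over agents.*

*(v) Let $F^{(j)}$ collect the terms of $F$ that involve an agent $j\notin R$. Then $N\|F^{(j)}\|'_{R\cup\{j\}}\le C\|F\|_R$, where the prime means that all radii are divided by a fixed factor greater than one. The constant depends only on that factor.*

*Proof.* Part (i) holds because radii and weights are at least one. For (ii), take $w_i=1+N/n$ on $S$ and $w_i=1$ elsewhere. For (iii), the weights of the two members of $a$ are already accounted for in the original term. For (iv), removing $j$ from the root set multiplies the weighted sum by at most $w_j$.

For (v), take an admissible $w$ and $t\in[0,1]$. The weights
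$$
w'_i=(1-t)w_i+t\{1+N\,\mathbf 1(i=j)\}
$$
are admissible. If $j\in v(I)$, then
$$
\prod_{v(I)\setminus R}w_i'\ \ge\ Nt(1-t)^{2|I|}\prod_{v(I)\setminus(R\cup\{j\})}w_i .
$$
Sum over $I$ and integrate over $t$, using $\int_0^1t(1-t)^{2n}dt\ge(2n+2)^{-2}$. Shrinking the radii absorbs the polynomial factor. ∎

Let $\rho=\tanh(\bar\alpha/4)<1$, so that $|\Lambda(c+\alpha)-\Lambda(c)|\le\rho$ for every real $c$. Choose $\lambda>1$ with $\rho\lambda^{2L+2}<1$, and then $K$ with
$$
1+\rho\lambda^{2L+2}K\le K-2.
$$
Unless stated otherwise, all radii equal $K$.

By (i), functions of small norm may be substituted into convergent power series. The Taylor expansions of $\Lambda$ and $\psi$ have remainder bounds that are uniform over real centers. In particular, if $\|\zeta\|_e$ is small and $x_e$ has radius at most $\lambda^{2L+2}K$, then
$$
\|\Lambda(\alpha x_e+c+\zeta)\|_e\le K-1\quad\text{for every real }c.\tag{3}
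$$

Finally, let $[F]$ be the maximum, over dyads $e$ and their variables $z$, of the norm $\|\cdot\|_e$ of the nonconstant part of $\Delta_zF$. Linear terms, and hence the fixed effects, do not contribute to $[F]$.

### A.2 Summing out variables

**Lemma 3.** (Summing Out a Period) *Let $H(x,y)=\alpha\,x\cdot y+F(y)+G(x,y)$, where $[F]\le s$ and $[G]\le s'$ are small. Let $y$ have probability proportional to $e^H$ given $x$, and order the dyads in any way.*

*(i) $\Pr(y_e=1\mid x,y_{<e})=\Lambda(\alpha x_e+c_e+\zeta_e)$, where $c_e$ is a constant and $\|\zeta_e\|_e\le s+C(s'+s^2)$.*

*(ii) $F^+(x)=\ln\sum_ye^{H(x,y)}$ satisfies $[F^+]\le\rho s+C(s'+s^2)$.*

*Proof.* (i) Use backward induction. Suppose the claim holds for all dyads after $e$. By (3) and Lemma 2(iii), the conditional expectation $\mathcal E$ given $x$, $y_{<e}$ and $y_e=0$ does not increase norms. Write $\Delta_{y_e}(F+G)=c_e+\phi$, where $\|\phi\|_e\le s+s'$. The conditional log-odds of $y_e$ equal $\alpha x_e+c_e+\ln\mathcal Ee^\phi$. The last term has norm at most $-\ln(2-e^{s+s'})$, which gives the claim for $e$.

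(ii) With expectations taken given $x$, at $x_e=0$,
$$
\Delta_{x_e}F^+=\ln\mathbb E\exp(\alpha y_e+\Delta_{x_e}G).
$$
These expectations do not increase norms. Up to an additive constant and an error of norm $C(s'+s^2)$, the right side therefore equals
$$
\ln\big\{1+(e^\alpha-1)\big(\Lambda(c_e)+\Lambda'(c_e)\,\mathbb E\zeta_e\big)\big\}.
$$
On expanding the logarithm, the coefficient of $\mathbb E\zeta_e$ is $\Lambda(c_e+\alpha)-\Lambda(c_e)$. Its absolute value is at most $\rho$. ∎

For the next two lemmas, let $\omega_e\in\{0,1\}^6$ be the history of dyad $e$. Suppose the histories have joint log-probability
$$
H(\omega)=\sum_eh_e(\omega_e)+G(\omega),\qquad [G]\le s\text{ small},\tag{4}
$$
where the $h_e$ are arbitrary. Let $H_{\mathcal B}$ be the log marginal probability of the histories of a set $\mathcal B$ of dyads. Let $\nabla_e$ denote the difference between two given histories of $e$, and put $\nabla_J=\prod_{e\in J}\nabla_e$.

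**Lemma 4.** (Summing Out Dyads) *Under (4):*

*(i) For $J\subseteq\mathcal B$ with $|J|\ge2$, we have $|\nabla_JH_{\mathcal B}|\le C_{|J|}N^{2-|v(J)|}$.*

*(ii) Let $e_1,\dots,e_n$ be dyads, not necessarily distinct, that involve $\nu$ agents. The joint cumulant of bounded functions $\phi_1(\omega_{e_1}),\dots,\phi_n(\omega_{e_n})$ is $O(N^{2-\nu})$ for each fixed $n$.*

*Proof.* Move the linear terms of $G$ into the $h_e$, and let $\pi_e\propto e^{h_e}$. We claim that, in any ordering of the dyads,
$$
\Pr(\omega_e=o\mid\omega_{<e})=\pi_e(o)\,e^{\zeta_{e,o}},\qquad\|\zeta_{e,o}\|_e\le Cs.\tag{5}
$$
Suppose this holds after $e$. Summing out a later dyad replaces each product of its variables by a function of norm at most $e^{Cs}\le K-1$, so it does not increase norms. The odds of $o$ against the zero history equal
$$
\frac{\pi_e(o)}{\pi_e(0)}\ \mathbb E\big[e^{G(o,\cdot)-G(0,\cdot)}\ \big|\ \omega_{<e},\ \omega_e=0\big].
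$$
The exponent has norm at most $6s$, so the expectation is within $e^{6s}-1$ of one in norm. Normalizing proves (5).

(i) Order $\mathcal B$ first, with some $e\in J$ last within it. Then $\nabla_eH_{\mathcal B}$ is a constant plus $\zeta_{e,o}-\zeta_{e,o'}$. The remaining differences retain only terms that involve every agent of $v(J)\setminus e$. Apply Lemma 2(ii).

(ii) Let $\mathcal B$ be the set of distinct dyads. The case $|\mathcal B|=1$ is trivial. Otherwise expand $H_{\mathcal B}=\sum_{J\subseteq\mathcal B}Q_J(\omega_J)$ in differences from the zero history. By (i), $|Q_J|\le CN^{2-|v(J)|}$ when $|J|\ge2$. Multiply each such $Q_J$ by a complex number $t_J$ and renormalize the law.

The cumulant is then a bounded analytic function on the polydisc $|t_J|\le cN^{|v(J)|-2}$. By independence, it vanishes when the sets with $t_J\neq0$ do not connect $\mathcal B$. Only connected families therefore occur in its Taylor series. Overlapping sets of dyads share at least two agents, so every such family satisfies $\sum_J(|v(J)|-2)\ge\nu-2$. Cauchy's estimates, evaluated at $t_J=1$, give the bound. ∎

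**Lemma 5.** (Marginal Contrasts) *Under (4), the difference $\nabla_{\mathcal B}H_{\mathcal B}-\mathbb E[\nabla_{\mathcal B}H]$ is $O(N^{-1})$ if $\mathcal B$ is a single dyad. It is $O(N^{-2})$ if $\mathcal B$ consists of the three sides of a triad.*

*Proof.* For each $e\in\mathcal B$, index its two histories by $\xi_e\in\{0,1\}$. Sum out the other dyads one at a time, obtaining log-probabilities $H^0=H,H^1,\dots,H_{\mathcal B}$.

When dyad $a$ is removed from $H^n$, let $\mathbb E_a$ be the expectation over $\omega_a$ given the remaining dyads, at $\xi=0$. For nonempty $J\subseteq\mathcal B$, put $X_J=\nabla_JH^n-\mathbb E_a\nabla_JH^n$, with $\xi=0$ outside $J$. Then
$$
\nabla_{\mathcal B}H^{n+1}=\mathbb E_a\nabla_{\mathcal B}H^n+\nabla_{\mathcal B}\ln\mathbb E_a\exp\Big(\sum_JX_J\prod_{e\in J}\xi_e\Big).
$$
The power series of the last term contains only products of at least two factors $X_J$ whose index sets cover $\mathcal B$. By Lemma 4(i), $|X_J|\le CN^{2-|v(J\cup\{a\})|}$. The last term thus has the following orders.

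| $\mathcal B$ | $a$ meets $v(\mathcal B)$: $O(N)$ dyads | $a$ does not: $O(N^2)$ dyads | Total |
|---|---|---|---|
| dyad | $N^{-2}$ | $N^{-4}$ | $N^{-1}$ |
| triad | $N^{-3}$ | $N^{-5}$ | $N^{-2}$ |

This proves the lemma with $\mathbb E[\,\cdot\mid\xi=0]$ in place of $\mathbb E$.

To remove the conditioning, let $\phi_0$ be the nonconstant part of $\nabla_{\mathcal B}H$, and put $\phi_{n+1}=\mathbb E_a\phi_n$. Write $|\phi|=\sum_I|\hat\phi(I)|K^I$. Then $|\phi_0|$ is $O(1)$ for a dyad and, by Lemma 2(ii), $O(1/N)$ for a triad.

Summing out $a$ replaces a factor of at least $K$ by one of at most $K-1$. The oscillation of $\phi_n$ in $\omega_a$ is therefore at most $|\phi_n|-|\phi_{n+1}|$. By Lemma 4(i), changing $\omega_{\mathcal B}$ changes the conditional law of $\omega_a$ by $O(1/N)$ in total variation. Hence
$$
|\mathbb E(\phi_n-\phi_{n+1})|\le CN^{-1}(|\phi_n|-|\phi_{n+1}|).
$$
Summing over $n$ gives an error of at most $C|\phi_0|/N$, as required. ∎

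## B Main results

### B.1 Proof of Theorem 1

Condition on $\mathbf D_0$. Let $p_{jh}$ be the probability that $T_{B_j}=h$ given the internal histories of the earlier groups, and put $\bar n_h=\sum_jp_{jh}$. The swap of $B_j$ is an involution. It reverses the sign of $T_{B_j}$ and leaves the other groups unchanged. For attainable $h$, Lemma 1 therefore gives
$$
|\ln(\bar n_h/\bar n_{-h})-\theta'h|\le15|\beta|\,\partial .
$$

There are $O(k^2)$ attainable values. By Azuma's inequality, $|n_h-\bar n_h|\le m^{2/3}$ for all of them, with the stated probability. On this event, the criterion at the true parameter is at most $\varepsilon=15|\beta|\,\partial+4m^{-1/12}$. Hence
$$
|(\tilde\theta-\theta)'h|\le2\varepsilon\quad\text{for every retained }h.\tag{6}
$$

It remains to find enough retained values. In each group, label the sides of each of its $q$ triads $e,f,g$. In periods 1 and 2, give these sides the values $(0,1)$, $(1,1)$ and $(0,0)$. In period 3, consider three variants: no links, only the sides $e$, or only the sides $g$. All other internal links are absent in periods 1 to 3. The three variants give
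$$
T_{B_j}=h_j,\qquad h_j+(q,0)',\qquad h_j+(0,q)',
$$
where $h_j$ depends on the initial network. At least $m/(Ck^2)$ groups share the same $h_j$.

By (1), $|\Delta_{x_e}V|\le|\alpha|+2|\beta|\bar d$ for internal dyads. A group has at most $k\bar d$ feasible internal dyads. So, by (2), each variant and its swap has probability at least $e^{-Ck}$ given all other histories.

For small $c$, the three shared values and their negatives thus have $\bar n_h\ge2m^{3/4}$, and they are retained. Differencing (6) gives $q\|\tilde\theta-\theta\|_\infty\le4\varepsilon$. ∎

### B.2 Proof of Proposition 2

Let $\gamma_e$ be the fixed point of the contraction $\gamma\mapsto\psi(\alpha+A_e+\delta\gamma)-\psi(A_e+\delta\gamma)$, and note that $|\gamma_e|\le|\alpha|$. Put $z^0_e=\alpha x_e+A_e+\delta\gamma_e$. Then $\psi(z_e^0)$ equals $\gamma_ex_e$ plus a constant.

A pair in round $l$ links when $U_{et}\le z_e=z_e^0+\zeta_e$, where $\zeta_e$ is a function of $x$ and the decisions of earlier rounds. For $l=1,\dots,L+1$, let *norm $l$* give radius $K\lambda^l$ to the $y$ variables and radius $K\lambda^{L+1+l}$ to the $x$ variables.

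We call a strategy profile **regular** if $\|\zeta_e\|_e\le s_0$ in norm $l$, for each $l$ and each $e$ in round $l$. Here $s_0$ is a small constant, and $b_0$ is chosen after it.

Fix a regular profile and put $p_e=\Lambda(z_e)$. Given the pair's information before its shock, the expected surplus of link $e$ is
$$
\psi(z_e)+p_e(\eta_e-z_e)=Q_e+\gamma_ex_e-\delta\gamma_ep_e+\text{constant},
$$
where
$$
Q_e=\beta r_ep_e+\psi(z_e)-\psi(z^0_e)-p_e\zeta_e .
$$
The terms linear in $\zeta_e$ cancel, so $\|Q_e\|_e\le C(b+s_0^2)$ in the norm of its round. The terms in $\gamma_e$ telescope over time. The best one-shot response of pair $e=ij$ in round $l$ therefore has cutoff $z_e^0+\zeta_e'$, where
$$
\zeta'_e=\beta r_e+\tfrac12\,\mathbb E_l\,\Delta_{y_e}(W_i+W_j).\tag{7}
$$
Here $\mathbb E_l$ averages over the other decisions of round $l$. The function $W_i$ is the expected discounted sum of all the $Q_{ik}$ from later rounds and later periods, given $x$ and the decisions through round $l$.

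We bound the nonconstant part of $W_i$ in norm $l+1$.

* By (3) and Lemma 2(iii) and (iv), the later rounds of the current period contribute at most $CN(b+s_0^2)$.
* The same argument in norm 1 bounds next period's contribution. This is a function of the network $y$ with which that period starts, and the bound holds at radius $K\lambda^{L+2}$.
* Taking expectations through a whole period turns a bound at radius $K\lambda$ into the same bound at radius $K\lambda^{L+2}$. Each further period therefore shrinks the bound on the nonconstant part by the factor $\lambda^{-(L+1)}$.

Summing over periods, and averaging over the rounds after $l$, bounds the nonconstant part of $W_i$ by $CN(b+s_0^2)$ in $\|\cdot\|_{\{i\}}$, uniformly in $\delta$. Apply Lemma 2(v) and then Lemma 2(iii) to (7). This gives $\|\zeta'_e\|_e\le C(b+s_0^2)$ in norm $l$, which is at most $s_0$ when $s_0$ and then $b_0$ are small.

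The regular profiles form a compact convex subset of a finite-dimensional space, and (7) maps this set continuously into itself. Brouwer's theorem gives a fixed point. By the one-shot deviation principle, it is a Markov perfect equilibrium. ∎

### B.3 Proof of Theorem 2

**Step 1: the transition law.** We show that in both regimes
$$
\ln P(y\mid x)=\alpha\,x\cdot y+G(x,y),\qquad[G]\text{ small}.\tag{8}
$$
We also show that, for a late dyad $e$ and a triad $\{e,f,g\}$ with no other late side,
$$
\Delta_{y_e}\Delta_{x_e}\ln P=\alpha+O(N^{-1}),\qquad\Delta_{y_e}\Delta_{x_f}\Delta_{x_g}\ln P=\beta+O(N^{-2}).\tag{9}
$$

*Efficient formation.* By (1), the equalities in (9) hold exactly, for all dyads and triads. Iterate the Bellman operator from $V_0=0$. Since $[u-\alpha\,x\cdot y]\le Cb$, Lemma 3 gives
$$
[V_{n+1}]\le\rho[V_n]+C(b+[V_n]^2).
$$
For small $b$, the iterates satisfy $[V_n]\le Cb$, and so does their limit. This proves (8).

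*Pairwise formation.* Here $\ln P=\sum_a\{y_az_a-\psi(z_a)\}$. Apart from constant and linear terms,
$$
G=\sum_a\{y_a\zeta_a-\psi(z_a)+\psi(z_a^0)\}.
$$
Each summand has $\|\cdot\|_a\le Cs_0$ in norm 1. Apply Lemma 2(iv) twice, and then Lemma 2(v) twice with factor $\sqrt\lambda$. This gives $[G]\le Cs_0$.

No cutoff depends on a last-round decision, so $\Delta_{y_e}\ln P=z_e$ for late $e$. By (7),
$$
z_e=z_e^0+\beta r_e+\Phi,
$$
where $\Phi$ is a multilinear function of $y_{-e}$ alone, with bounded norm, evaluated at $y_a=p_a$ for late $a$. On the unit cube, the sums of the absolute values of its first and second partial derivatives are bounded.

The term $\Phi$ depends on $x$ only through the $p_a$ with $a$ late and $a\ne e$. Such a dyad contains at most one agent of the triad. By Lemma 2(ii), the differences of $p_a$ in $x_e$, $x_f$ or $x_g$ are $O(N^{-1})$, and $\Delta_{x_f}\Delta_{x_g}p_a=O(N^{-2})$. The chain rule now gives (9).

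**Step 2: the initial network.** In both regimes, decisions follow cutoffs $\alpha x_e+c_e+\zeta_e$ with $\|\zeta_e\|_e\le s$ small. The sum over variables $z$ of $\sup|\Delta_z\zeta_e|$ is then at most $s$.

Run two copies of the process with the same shocks, and let $q_t$ be the largest probability that a dyad differs between them in period $t$. Then
$$
q_t\le\rho q_{t-1}+s(q_{t-1}+q_t).
$$
So $q_t$ decays geometrically. After $C_0\ln N$ periods the copies coincide with probability tending to one. We may therefore assume the steady state $\pi$.

Start the chain from the uniform law, and apply Lemma 3 repeatedly to (8) with the roles of $x$ and $y$ exchanged. As in Step 1, $[\ln\pi]$ is small. The law of six consecutive waves thus has the form (4). The oscillation of $h_e$, including linear terms, is bounded when $|A_e|\le\bar A$. By (5) and Assumption 3, $\mathbb EM\asymp N^3$.

**Step 3: means.** Let $\ell_e(a_0,a_1)$ be the stationary expectation of $\ln P(\mathbf D_t\mid\mathbf D_{t-1})$ after the two entries of dyad $e$ are replaced by $(a_0,a_1)$. It does not depend on $t$.

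Two histories that differ only in the sign of $\sigma_{et}$ have the same initial value and the same transitions, so $\mathbb E[\nabla_eH]=0$. By Lemma 5, their log-odds are $O(1/N)$. In particular,
$$
\mathbb E\sigma_{et}=O(1/N).\tag{10}
$$
For $0011$ against $0101$, followed by any common continuation,
$$
\mathbb E[\nabla_eH]=\ell_e(1,1)-\ell_e(1,0)-\ell_e(0,1)+\ell_e(0,0).
$$
By (9) and Lemma 5, $\ln(\mathbb En_{0011}/\mathbb En_{0101})=\alpha+O(1/N)$. Both expected counts are of order $N^2$, and Lemma 4(ii) bounds their variances by $O(N^2)$. This proves the claim about $\hat\alpha$.

Now fix a triad $\tau$. Condition on its three histories up to the signs of the three scores in $Z_\tau$, all of which are nonzero. This leaves eight configurations.

By Lemma 4(i), the log-odds of one sign vary by $O(1/N)$ with the other two histories. The marginal odds are a weighted average of these conditional odds, and they equal $1+O(1/N)$. The eight log-probabilities therefore differ by $O(1/N)$. Expanding the exponential and applying Lemma 5, the conditional mean of the product of the three signs is
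$$
\tfrac18\nabla_\tau H_\tau+O(N^{-2})=\tfrac18\,\mathbb E[\nabla_\tau H]+O(N^{-2}),
$$
where each difference is the value at sign $+1$ minus the value at sign $-1$.

In the four-wave design, (2) gives
$$
\nabla_\tau H=3\beta-(1-\delta)\{\Delta_e\Delta_f\Delta_gV(\mathbf D_2)-\Delta_e\Delta_f\Delta_gV(\mathbf D_1)\}.
$$
The term $3\beta$ comes from the three products of the form $D_{e2}D_{f1}D_{g1}$. The expression in braces has mean zero by stationarity.

In the six-wave design, only the transition from period 2 to period 3 involves all three signs. A positive $\sigma_{e3}$ means that $D_{e3}=0$, so (9) gives $\nabla_\tau H=-\beta+O(N^{-2})$.

In both designs, $\mathbb EZ_\tau=(\beta/\chi)\,\mathbb E|Z_\tau|+O(N^{-2})$. With $Z=\sum_\tau Z_\tau$, it follows that
$$
\mathbb EZ=(\beta/\chi)\,\mathbb EM+O(N).\tag{11}
$$

**Step 4: fluctuations.** We use the formula of Leonov and Shiryaev (1959). It expresses the joint cumulant of $n$ products as a sum over the partitions of their factors that connect all $n$ products. Each partition contributes the product of the joint cumulants of its blocks.

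Apply it to the $n$th cumulant of $Z$, where $n\ge2$. Fix a connected partition of the $3n$ scores, and a pattern of coincidences among the agents. Suppose there are $p$ blocks, of which $p_1$ are singletons. Let $d_i$ be the number of blocks involving agent $i$. By Lemma 4(ii) and (10), summing over agent labels gives $O(N^E)$, where
$$
E=\sum_i(1-d_i)+2p-p_1 .
$$

If $p=1$, then $E=2<3n/2$. Otherwise every block contains some, but not all, sides of one of the triads. Each block then has at least two *shared* agents, meaning agents with $d_i\ge2$. For these agents $1-d_i\le-d_i/2$. Therefore
$$
E\le p-p_1\le3n/2 .
$$
Equality requires that every block has two scores and exactly two shared agents, and that every $d_i\le2$.

Suppose equality holds, and take a block joining two of the $n$ triads. All of its agents are shared, so both scores belong to the same dyad $ij$. Let the triads be $ijk$ and $ijk'$. Since $d_i\le2$, the scores of $ik$ and $ik'$ form a block, and likewise those of $jk$ and $jk'$. These blocks also join the two triads, so $k=k'$. Connectedness then forces $n=2$.

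Every cumulant of order $n\ge3$ is thus $o(N^{3n/2})$. For $n=2$, the leading term is the sum over triads of the product of the three score variances. By (10) and Lemma 4(ii),
$$
\operatorname{Var}Z=\mathbb EM+O(N^2).
$$
The method of moments gives $(Z-\mathbb EZ)/\sqrt{\mathbb EM}\overset D\to\mathcal N(0,1)$.

**Step 5: conclusion.** In the expansion of $\operatorname{Cov}(|Z_\tau|,|Z_{\tau'}|)$, some block joins the two triads. The covariance is therefore $O(N^{-2})$ if the triads are disjoint, and $O(N^{-1})$ if they share one agent. There are $O(N^4)$ remaining pairs. Hence $M-\mathbb EM=O_p(N^2)$.

Since $\beta=O(1/N)$, equation (11) gives
$$
\frac{\sqrt M}{\chi}(\hat\beta-\beta)=\frac{Z-\mathbb EZ+O_p(N)}{\sqrt M}\ \overset D\to\ \mathcal N(0,1).\qquad∎
$$

### B.4 Proof of Proposition 3

Set $\alpha=\delta=0$ and compare two steady states. In the first, $\beta=0$ and $A_e=0$, so all links are independent fair coins. In the second, $\beta=cN^{-3/2}$ with $0<c\le1$, and $A_e=-\beta(N-2)/4$.

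In the second model $|\eta_e|\le\beta N$, and links are independent given the previous wave. Given that wave, $r_e$ has variance at most $N$ and a mean within $\beta N^2$ of $(N-2)/4$. Hence
$$
\mathbb E\eta_e^2\le\beta^2(N+\beta^2N^4)\le2c^2N^{-2}.
$$

The Kullback–Leibler divergence of a Bernoulli$(\Lambda(z))$ variable from a fair coin is at most $z^2/8$. Each transition therefore contributes at most $c^2/8$ to the divergence of the second model from the first. By stationarity and convexity, so does the initial wave.

For a fixed number of waves and small $c$, Pinsker's inequality bounds the total variation distance between the two models by $1/2$. An estimator with error $o_p(N^{-3/2})$ under both would distinguish them with probability tending to one, which is impossible. ∎
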